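# PaCo: Pairwise Completion and the Exact Limits of Multi-View Clustering under Arbitrary Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for incomplete multi-view clustering rest on a model of why views are missing, usually that they vanish independently of the data. We determine what is achievable with no such model, when an adversary inspects the complete data and then chooses the masks. The views are conditionally independent with unknown distributions, and $\Delta$ is the average total-variation separation between clusters. If each of $N$ samples may lose a fraction $\eta$ of its $V$ views, then consistent clustering as $N,V\to\infty$ is possible exactly when $\eta<\Delta/2$. We attain this threshold with PaCo (Pairwise Completion), a semidefinite program without tuning parameters, and find the minimax rate near it. If only the overall missing rate is bounded by $\eta$, the limiting minimax error for two equal clusters is exactly $\min\{\eta/(2\Delta),1/2\}$, the same as when the distributions are known. For a fixed number of views and disjoint supports, $s$ missing views per sample can be tolerated if and only if $V\ge 2s+2$. With $M$ anchors per view, the minimax error is then $(M/N)^\kappa$ up to logarithms, where $1/\kappa=1-\frac1{s+1}+\frac1{V-s}$.

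## 1 Introduction

Incomplete multi-view clustering groups samples described by several feature sets, some of which are absent for each sample. A recent method, SCoGF (Anonymous, 2026), averages masked anchor graphs, and its authors argue that methods should be judged by their worst case. Their analysis assumes that views are missing completely at random and names data-dependent missingness as an open direction. Such missingness is common: sensors saturate at extreme values, and tests are ordered for patients who look ill. We therefore ask how much missingness clustering can tolerate when nothing is assumed about its cause.

A mask can cause harm in three ways. *Erased evidence* removes the informative views of a sample. *Planted structure* arises when selective hiding makes one cluster look like several. *Broken alignment* arises when groups of samples keep different evidence, so that their clusters cannot be matched. Only the first harms a classifier that knows the distributions.

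We propose PaCo, which lets every pair of samples choose its own completion of the missing views. Completions can cancel planted structure. Below the threshold, they cannot cancel the difference between two true clusters. Choosing them pair by pair makes the search convex without lowering the threshold. Our contributions are as follows:

- **An exact threshold, attained in polynomial time.** PaCo is consistent for any fixed number of overlapping clusters when $\eta<\Delta/2$ (Theorem 5.1). No estimator is consistent at $\eta=\Delta/2$. For fixed $\Delta$, the minimax rate near the threshold is $M/(N(\Delta-2\eta)^2)$ (Theorem 5.2).
- **The exact worst-case accuracy at every missing rate.** Under a bound on the overall rate alone, we find the limiting minimax error for two equal clusters, including its constant (Theorem 5.3).
- **A sharp answer for few views.** Separated clusters are recoverable precisely when the budget forces every two samples to share two observed views. We also determine the minimax exponent (Theorem 5.4).

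## 2 Related Work

**Clustering with missing data.** Braun et al. (2021) prove consistency for multilayer block models with independently missing nodes. Even (2026) studies thresholds for Gaussian mixtures with randomly missing entries. Liu et al. (2026) examine how incomplete multi-view methods depend on the missingness protocol. Sportisse et al. (2024) and du Roy de Chaumaray & Marbac (2023) allow data that are missing not at random, but impose a structured mechanism. We constrain only the number of missing views.

**Estimation without a missingness model.** Reasoning over all completions is the approach of partial identification (Manski, 2003). Ma et al. (2024) treat mean estimation and regression beyond random missingness. The closest adversarial model is the coordinate-level corruption of Liu et al. (2021), who study mean estimation. Awasthi et al. (2021) give sufficient conditions for clustering when every point suffers a norm-bounded perturbation. To our knowledge, exact thresholds and minimax errors for clustering under adversarial missingness were not known.

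**Techniques.** PaCo uses the partition constraints of Peng & Wei (2007) and the rounding argument of Lei & Rinaldo (2015). Turning an identifiability proof into a convex program follows Hopkins & Li (2018) and Kothari et al. (2018). The estimator in Theorem 5.1(b) adapts resilience (Steinhardt et al., 2018). Our denoising step is the energy-increment argument of regularity lemmas (Frieze & Kannan, 1999).

## 3 Problem Formulation

**Setup and notation.** There are $N$ samples, $V$ views and $K$ clusters, with labels $y_i\in[K]$. When $K=2$ we write the labels as $\pm1$. The error of a labeling, which is one minus its clustering accuracy, is

$$\operatorname{err}(\hat y,y)=\min_{\sigma\in S_K}\frac1N\#\{i:\sigma(\hat y_i)\ne y_i\}.$$

**Anchor codes.** View $v$ of sample $i$ is represented by a code $x_{iv}$ in the probability simplex $\Sigma_M\subset\mathbb R^M$, where $M\ge2$. Examples are simplex reconstruction weights on $M$ fixed anchors and the indicator of a cell in a fixed partition. A code is *hard* if it is always a vertex of $\Sigma_M$, and we then call its value a *symbol*. We write $x_i\in\mathbb R^{VM}$ for the concatenated codes.

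**Masks.** Each code is either shown or hidden. The estimator sees the shown codes and the positions of the hidden ones.

## 4 The PaCo Algorithm

**Why averaging is not enough.** Take two equal clusters and binary views that equal the label with probability $(1+\Delta)/2$. Split each cluster evenly by a sign $b_i$, and let $b_i$ select which of two disjoint blocks of $\eta V$ views is hidden. The masked average of the agreement graphs has off-diagonal mean

$$\tfrac12\bigl(1+\Delta^2y_iy_j\bigr)\bigl(1-\tfrac32\eta+\tfrac12\eta\,b_ib_j\bigr).$$

For $2\Delta^2<\eta<1/2$, the two leading eigenvectors of this matrix are $\mathbf 1$ and $b$, both orthogonal to $y$. For weak views this failure occurs far below $\Delta/2$.

**Stage 1: completion sets.** Let $\mathcal C_i\subset\Sigma_M^V$ be the polytope of code vectors that agree with $x_i$ on its shown views.

**Stage 2: pairwise-completed consensus graph.** Over a symmetric matrix $B\in\mathbb R^{N\times N}$, vectors $d_{ij}\in\mathbb R^{VM}$ and a diagonal matrix $\Lambda$, solve

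$$
\begin{aligned}
\min\ \operatorname{tr}\Lambda\quad\text{subject to}\quad
&B\succeq0,\quad B_{ij}\ge0,\quad B\mathbf1=\mathbf1,\quad\operatorname{tr}B=K,\\
&d_{ij}\in B_{ij}(\mathcal C_i-\mathcal C_j),\qquad
\sum_{i,j}\frac{d_{ij}d_{ij}^\top}{B_{ij}}\preceq\Lambda ,
\end{aligned}\tag{1}
$$

with the convention $0/0=0$.

**Stage 3: rounding.** Run a constant-factor $K$-means approximation on the rows of $B$.

**Complexity.** The constraint on $d_{ij}$ is linear after writing $d_{ij}$ as a difference of two completions scaled by $B_{ij}$. The last constraint is a linear matrix inequality by the Schur complement. Thus (1) is a semidefinite program of polynomial size. Any feasible point with objective within $1$ of the optimum suffices. PaCo needs neither $\eta$, $\Delta$ nor the cluster sizes.

Two further rules handle the other regimes.

**The level rule.** This rule takes a separation bound $\Delta$ and a tolerance $\delta>0$.

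1. Let $z_i$ be $x_i$ with its hidden blocks set to zero. For $l=0,\dots,\lceil\delta^{-2}\rceil$, partition the $z_i$ into at most $2^l$ groups whose $k$-means cost is within $\delta^2NV$ of the optimum. Write this cost as $c_lNV$.
2. Take the first $l$ with $c_l-c_{l+1}\le\delta^2$, which exists because $c_0\le1$. Let $\tilde z_i$ be the centroid of the group containing $i$.
3. Give $\Omega=[VM]\times[0,1]$ the product of counting measure and Lebesgue measure, divided by $V$. For $\omega=(j,u)$ put $G_\omega=\{i:\tilde z_i(j)>u\}$ and $F(\omega)=|G_\omega|/N$.
4. By sorting, find a set $W\subset\Omega$ of measure $2\Delta$ maximizing $\int_W\min(F,1-F)$. Draw $\omega$ uniformly from $W$, and output $G_\omega$ and its complement.

**The component rule.** For hard codes, link two samples whenever they show the same symbol in some view. Output the $K$ largest components, assigning the remaining samples arbitrarily.

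## 5 Theoretical Analysis

We prove a recovery guarantee, its converse, the exact error under an overall budget, and the result for few views. The proofs are in Appendix A.

**Assumption 1 (Data).** The labels are fixed, and cluster $a$ has $n_a\ge\alpha N$ samples. The codes $x_{iv}$ are independent, with laws depending only on $(y_i,v)$. The cluster means $\mu_a\in\Sigma_M^V$ satisfy

$$\frac1{2V}\|\mu_a-\mu_b\|_1\ge\Delta>0\qquad(a\ne b).$$

For hard codes, the left side is the total-variation distance averaged over views. In that case $\Delta=1$ means disjoint supports.

**Assumption 2 (Missingness).** The mask is an arbitrary, possibly randomized, function of the complete data, the labels and the laws. It obeys one of two budgets:

- (a) *Per-sample budget.* Every sample loses at most $s=\eta V$ views, where $s$ is an integer.
- (b) *Overall budget.* At most $\eta NV$ codes are hidden in total.

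*Risk* means expected error. The *minimax risk* is the smallest worst-case risk over the instances allowed by the assumptions. In lower bounds with $K=2$, we take $\alpha\le1/3$ and $N$ divisible by four. Constants $c,C>0$ are absolute, except in Theorem 5.4, where they may depend on $V,K,\alpha$.

**Theorem 5.1 (Recovery up to half the separation).** *Under Assumptions 1 and 2(a), suppose $\gamma:=\Delta-2\eta>0$.*

*(a) PaCo satisfies*

$$\mathbb E\operatorname{err}\le\frac{CK^2}{\alpha\gamma^2}\Bigl(\frac1V+\frac MN\Bigr).$$

*(b) If $V\gamma^2\ge16\log(2N)$, some estimator has risk at most $CK^2M/(\alpha N\gamma^2)$.*

**Theorem 5.2 (Sharpness).** *Consider the per-sample budget.*

*(a) Threshold. If $K=2$ and $\eta\ge\Delta/2$, the minimax risk is at least $1/4$. Moreover, take any laws $P_{+,v},P_{-,v}$ on any feature spaces, with average total-variation distance $\Delta$. If $s\ge(\Delta V+1)/2+\sqrt{V\log N}$, then an estimator that sees the unhidden raw features and knows every unordered pair $\{P_{+,v},P_{-,v}\}$ still has worst-case risk at least $(1-1/N)/4$.*

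*(b) Collapse. Fix an integer $r\ge2$, and put $\Delta=2/r$ and $\eta=\Delta/2$. Let $M=q$, take $K=q^{r-1}$ equal clusters, and suppose $r\mid V$ and $rK\mid N$. As $q\to\infty$, the minimax risk is at least $1-\Delta/2-o(1)$.*

*(c) Rate. If $K=2$, $M\ge5$, $0<\gamma\le\Delta/16$ and $V\gamma^2\ge16\log(2N)$, the minimax risk is at least*

$$c\min\Bigl\{1,\frac{\Delta M}{N\gamma^2}\Bigr\}.$$

Part (a) shows that the obstruction is present for every pair of component laws. In the range of (c), for fixed $\Delta$ and $\alpha$, the minimax rate is $\min\{1,M/(N\gamma^2)\}$. PaCo attains it when $N\le MV$.

**Theorem 5.3 (Exact error at a given overall missing rate).** *Fix $M,\Delta,\eta$, and take two clusters of equal size under Assumptions 1 and 2(b). As $N,V\to\infty$ at any relative speed, the minimax risk converges to*

$$\min\Bigl\{\frac{\eta}{2\Delta},\frac12\Bigr\}.$$

*The limit is the same if the laws are known. For fixed $\delta$, the level rule runs in polynomial time and has risk at most $\eta/(2\Delta)+3\sqrt M\,\delta/\Delta+o(1)$.*

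The adversary can therefore do no better than erase all evidence in a fraction $\eta/\Delta$ of the samples. This holds even for $\Delta/2<\eta<\Delta$, where every sample may be past the threshold of Theorem 5.1.

**Theorem 5.4 (Few views).** *Fix $V$ and $s$. Use hard codes with $M\le N$, under Assumptions 1 and 2(a).*

*(a) If $V\le2s+1$, $K=2$ and $M\ge4$, the minimax risk is at least $1/4-o(1)$ as $N\to\infty$, even for $\Delta=1$.*

*(b) If $V\ge2s+2$, some estimator has risk at most $C\bigl(1-\Delta+(M+\log N)/N\bigr)$. For $\Delta=1$, the component rule does.*

*(c) Let $V\ge2s+2$ and $\Delta=1$, and define $\kappa$ by*

$$\frac1\kappa=1-\frac1{s+1}+\frac1{V-s}.$$

*Suppose $N(M/N)^\kappa$ exceeds a sufficiently large constant. The component rule has risk at most $(M/N)^\kappa(\log N)^C$. For $K=2$, the minimax risk is at least $c(M/N)^\kappa$.*

With six views, for example, the exponent is $6$, $10/7$ and $12/11$ for $s=0,1,2$. At $s=3$, consistency is impossible.

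## 6 Conclusion

Incomplete multi-view clustering admits sharp guarantees without a model of missingness. The tolerable fraction per sample is half the separation, and one convex program reaches it. Under an overall budget, two equal clusters can be recovered as accurately in the worst case as if their laws were known. With few views, the deciding condition is that every two samples share two of them. Appendix B lists what remains open.

## A Proofs

### A.1 Notation and cited results

Write $I_a=\{i:y_i=a\}$, $\xi_i=x_i-\mu_{y_i}$, and

$$\Xi=\max_{w\in\{\pm1\}^{VM}}\sum_i\langle w,\xi_i\rangle^2.$$

These quantities concern the complete data and do not depend on the mask. For $a\ne b$, fix a sign vector $w_{ab}$ with $\langle w_{ab},\mu_a-\mu_b\rangle\ge2V\Delta$. Under the per-sample budget, every sign vector $w$ satisfies

$$|\langle w,x-x_i\rangle|\le2s\qquad(x\in\mathcal C_i).\tag{2}$$

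Besides standard probability inequalities, we use two published facts.

**(F1)** For every $S\succeq0$ there is a diagonal $\Lambda\succeq S$ with $\operatorname{tr}\Lambda\le\frac\pi2\max_ww^\top Sw$, the maximum being over sign vectors. This is the dual form of the theorem of Nesterov (1998).

**(F2)** The $k$-means problem has a polynomial-time constant-factor approximation (Kanungo et al., 2004). For fixed $k$ and $\epsilon$, it has a randomized polynomial-time $(1+\epsilon)$-approximation (Kumar et al., 2010). Repetition makes the failure probability $o(1)$.

### A.2 Auxiliary results

**Lemma A.1 (Noise).** $\mathbb E\,\Xi\le3V(N+VM)$.

*Proof.* Each $\langle w,\xi_i\rangle$ is a sum of $V$ independent centered variables with ranges of length at most $2$. It is therefore sub-Gaussian with variance proxy $V$, so $\mathbb E\exp(\langle w,\xi_i\rangle^2/4V)\le\sqrt2$. Jensen's inequality and independence give $\exp(\mathbb E\,\Xi/4V)\le2^{VM}2^{N/2}$. ∎

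**Lemma A.2 (Separation suffices).** *Discard $b_a$ samples from each cluster $a$. If remaining samples from different clusters never receive the same label in $\hat y\in[K]^N$, then $\operatorname{err}\le\sum_ab_a/n_a$.*

*Proof.* The claim is trivial if some $b_a=n_a$. Otherwise, the remaining parts of the $K$ clusters use disjoint nonempty subsets of $[K]$. Each uses exactly one label, so only discarded samples can be wrong. ∎

**Lemma A.3 (Two explanations).** *Suppose two instances, or two mixtures of instances, have labelings $y$ and $y'$. If their observation laws share a component of mass $p$, every estimator has worst-case risk at least $p\operatorname{err}(y,y')/2$.*

*Proof.* Integrate $\operatorname{err}(\hat y,y)+\operatorname{err}(\hat y,y')\ge\operatorname{err}(y,y')$ over the shared component. ∎

### A.3 Proof of Theorem 5.1

**(a)** *Step 1 (the optimum is small).* Let $P_{ij}=1/n_a$ when $i,j\in I_a$, and $P_{ij}=0$ otherwise. The choices $B=P$ and $d_{ij}=P_{ij}(x_i-x_j)$ satisfy all constraints of (1) that do not involve $\Lambda$. Writing $\bar x_a$ for the empirical cluster means,

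$$\sum_{i,j}P_{ij}(x_i-x_j)(x_i-x_j)^\top
=2\sum_i(x_i-\bar x_{y_i})(x_i-\bar x_{y_i})^\top
\preceq2\sum_i\xi_i\xi_i^\top .$$

By (F1), the computed solution has $\operatorname{tr}\Lambda\le\pi\Xi+1$.

*Step 2 (little mass crosses clusters).* Fix $a\ne b$ and put $w=w_{ab}$. If $i\in I_a$, $j\in I_b$ and $B_{ij}>0$, then $d_{ij}/B_{ij}$ is a difference of completions. By (2),

$$2V\gamma=2V\Delta-4s\le\frac{\langle w,d_{ij}\rangle}{B_{ij}}+|\langle w,\xi_i\rangle|+|\langle w,\xi_j\rangle|.$$

Square this, multiply by $B_{ij}$, and sum over $I_a\times I_b$. Since $B$ is doubly stochastic and $w^\top\Lambda w=\operatorname{tr}\Lambda$, the cross mass $B(a,b)=\sum_{I_a\times I_b}B_{ij}$ satisfies

$$4V^2\gamma^2B(a,b)\le3(\operatorname{tr}\Lambda+\Xi).$$

Step 1 and Lemma A.1 give $\mathbb E\,B(a,b)\le C(N+VM)/(V\gamma^2)$.

*Step 3 (the graph is close to $P$).* Since $0\preceq B\preceq I$, we have $\|B\|_F^2\le\operatorname{tr}B=K=\|P\|_F^2$. Hence

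$$\|B-P\|_F^2\le2\bigl(K-\langle B,P\rangle\bigr)=2\sum_{a\ne b}\frac{B(a,b)}{n_a}.$$

*Step 4 (rounding).* Let $\hat P$ be obtained by replacing each row of $B$ with its $K$-means center. As $P$ has $K$ distinct rows, (F2) and the triangle inequality give $\|\hat P-P\|_F^2\le C\|B-P\|_F^2$.

Discard $i\in I_a$ if $\|\hat P_i-P_i\|^2\ge1/(4n_a)$. Rows of $P$ from clusters $a\ne b$ are at distance $\sqrt{1/n_a+1/n_b}$, so remaining samples from different clusters have different centers. Lemma A.2 gives $\operatorname{err}\le4\|\hat P-P\|_F^2$. Combining Steps 2–4 proves (a).

**(b)** Let $k=\lceil32M/\gamma^2\rceil$. Call a labeling $\hat y$, completions $\hat x_i\in\mathcal C_i$ and centers $\hat\mu_1,\dots,\hat\mu_K$ *admissible* if, for every sign vector $w$, fewer than $k$ samples satisfy

$$|\langle w,\hat x_i-\hat\mu_{\hat y_i}\rangle|\ge V\gamma/2.\tag{3}$$

The estimator outputs the labeling of an admissible triple, if one exists. By Hoeffding's inequality and a union bound, the true triple fails to be admissible with probability at most

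$$2^{VM}\bigl(2Ne^{-V\gamma^2/8}\bigr)^k\le2^{VM}e^{-2VM}\le1/N.$$

Suppose it is admissible. Discard every sample that satisfies (3) for some $w_{ab}$ with $a<b$, in either the true or the chosen triple. At most $K^2k$ samples are discarded. If remaining samples $i\in I_a$ and $j\in I_b$ had $\hat y_i=\hat y_j$, then (2) would give

$$2V\Delta\le\langle w_{ab},\mu_a-\mu_b\rangle<4(V\gamma/2)+4s=2V\Delta,$$

which is impossible. Lemma A.2 gives $\operatorname{err}\le K^2k/(\alpha N)$. ∎

### A.4 Proof of Theorem 5.2

In (a) and (c), the adversary proposes a random mask and hides nothing if the proposal exceeds the budget. If the proposed observations have the same law under two explanations, the actual observation laws share a component whose mass is the probability of meeting the budget.

**(a)** Split the views into sets $\mathcal V_1,\mathcal V_2$, each with total-variation sum at most $(\Delta V+1)/2$. Split the samples into halves $H_1,H_2$, each with balanced labels. A sample in $H_l$ with label $y$ hides its value $x$ in a view $v\in\mathcal V_l$ with probability

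$$1-\frac{d(P_{+,v}\wedge P_{-,v})}{dP_{y,v}}(x),$$

independently across samples and views. Here $\wedge$ is the minimum of two measures. The shown value then has sub-probability law $P_{+,v}\wedge P_{-,v}$, whatever the label.

Now flip the labels in $H_1$ and exchange the two laws in every view of $\mathcal V_2$. On $H_1\times\mathcal V_2$ the two changes cancel. On $H_2\times\mathcal V_1$ nothing changes. On the other two blocks, the observation law is symmetric in the labels. The proposed observations therefore have the same law, while the labelings are at distance $1/2$.

By Hoeffding's inequality, each sample exceeds the stated budget with probability at most $N^{-2}$. Lemma A.3 proves the second claim.

For the first claim, let $\lceil\Delta V\rceil\le2s$ views equal the label and let the others be constant. Put at most $s$ informative views in each $\mathcal V_l$. The budget then always holds.

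**(b)** Divide the views into $r$ equal blocks. Draw independent uniform permutations $\pi_1,\dots,\pi_r$ of $\mathbb Z_q$. Index the clusters by the words $u\in\mathbb Z_q^r$ with $\sum_l\pi_l(u_l)=0$. Cluster $u$ has symbol $u_l$ throughout block $l$. Distinct clusters differ in at least two blocks, so their separation is at least $2/r$.

Divide the samples into $rK$ equal groups, indexed by a hidden block and the symbols in the other $r-1$ blocks. Each group extends to exactly one cluster word, and each cluster contains $r$ groups. The observations do not depend on the permutations. Two distinct groups lie in the same cluster with probability at most $1/q$: they must determine a single word, which satisfies the constraint with probability $1/q$.

Fix an output cluster, and let $a_g\in[0,1]$ be the fraction of group $g$ that it contains. Its overlap with a true cluster, measured in groups, is a partial sum $A$ of the $a_g$. Since $A-1\le A^2-A$, its largest overlap is at most

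$$1+\sum_{g\ne g'}a_ga_{g'}\,\mathbf 1\{g,g'\text{ lie in the same true cluster}\}.$$

If $\sum_ga_g\le T$, this has expectation at most $1+T^2/q$. At most $rK/T$ output clusters have $\sum_ga_g>T$, and each has overlap at most $r$. The expected accuracy is thus at most $(1+T^2/q)/r+r/T$. Take $T=q^{1/3}$.

**(c)** Put

$$m=\Bigl\lfloor\frac{M-1}4\Bigr\rfloor,\qquad
\theta=\frac{2\gamma}\Delta\le\frac18,\qquad
k=\min\Bigl\{\Bigl\lfloor\frac{m\Delta}{256\gamma^2}\Bigr\rfloor,\frac N4\Bigr\}\ge1 .$$

*Data.* In each view, a sample takes a neutral symbol with probability $1-\Delta$. Otherwise it takes the symbol $(j,y,b)$, where $y$ is its label, $j$ is uniform in $[m]$, and $b$ is a fair coin. For each $(v,j)$, the four symbols are renamed by an independent uniform permutation. The separation is $\Delta$.

Fix a balanced labeling, and call $k$ samples in each cluster *special* and the rest *ordinary*. The second labeling exchanges the labels of the two special groups.

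*Mask.* Independently declare each $(v,j)$ inactive with probability $\theta$. At an inactive pair, special samples hide and ordinary samples show. At an active pair, let $b_\sigma$ be the majority coin among the special samples of label $\sigma$ that land there, with ties broken fairly. A special sample shows if and only if $b=b_y$. An ordinary sample shows if and only if $b\ne b_y$. Neutral symbols are always shown.

*Indistinguishability.* At an active pair, each of the two special and two ordinary groups shows a single symbol. These four symbols are distinct and have uniformly random names. The special samples' masks do not depend on their labels. Each ordinary sample that lands there shows according to an independent fair coin. At inactive pairs, only ordinary samples show. The proposed observations therefore have the same law under both labelings.

*Budget.* An ordinary sample hides a given view with probability $\Delta(1-\theta)/2=\Delta/2-\gamma$.

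Among $n$ fair signs with sum $S_n$, a given sign agrees with the majority with probability $\frac12+\mathbb E|S_n|/(2n)\ge\frac12+(8n)^{-1/2}$, by Khintchine's inequality. Given that a special sample lands at $(v,j)$, the number of members of its group landing there has mean at most $1+k\Delta/m\le1/(32\theta^2)$. By Jensen's inequality, it agrees with the majority with probability at least $1/2+2\theta$. It therefore hides a view with probability at most

$$\Delta\bigl[\theta+(1-\theta)(1/2-2\theta)\bigr]\le\Delta(1-\theta)/2.$$

Masks are independent across views, and $\eta=\Delta/2-\gamma/2$. The budget thus fails with probability at most $Ne^{-V\gamma^2/2}\le1/2$. The labelings are at distance $2k/N$, so Lemma A.3 gives risk at least $k/(2N)$. ∎

### A.5 Proof of Theorem 5.3

*Step 1 (one-sided denoising).* Split each group selected by the level rule according to the true labels, and let $z_i'$ be the new centroid of sample $i$. This partition has at most $2^{l+1}$ groups. Its normalized cost is therefore at least $c_{l+1}-\delta^2\ge c_l-2\delta^2$. Pythagoras and Cauchy–Schwarz give

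$$\sum_i\|\tilde z_i-z_i'\|_2^2\le2\delta^2NV,\qquad
\sum_i\|\tilde z_i-z_i'\|_1\le\sqrt{2M}\,\delta NV.$$

Hiding only decreases coordinates, so $z_i\le\mu_{y_i}+\xi_i$. For every set $g$ of samples, $\|\sum_{i\in g}\xi_i\|_1\le\sqrt{N\Xi}$. Applying this to each refined group yields

$$\varepsilon:=\frac1{NV}\sum_i\|(\tilde z_i-\mu_{y_i})_+\|_1
\le\sqrt{2M}\,\delta+\frac{2^{l+1}\sqrt{N\Xi}}{NV}.$$

By Lemma A.1, $\mathbb E\varepsilon\le\sqrt{2M}\,\delta+o(1)$, uniformly over instances.

*Step 2 (the budget in terms of levels).* For $\omega=(j,u)$, put

$$G_\omega'=\{i\in G_\omega:\mu_{y_i}(j)>u\},\qquad F'(\omega)=|G_\omega'|/N.$$

Taking centroids preserves total mass, so $\int F\ge1-\eta$. Also $\int(F-F')=\varepsilon$.

Let $h(\omega)\in\{0,1,2\}$ count how many of $\mu_+(j),\mu_-(j)$ exceed $u$, and let $\Omega_1=\{h=1\}$. Then $\int h/2=1$, and $\Omega_1$ has measure $\|\mu_+-\mu_-\|_1/V\ge2\Delta$. Because the clusters have equal sizes, the deficit $e=h/2-F'$ satisfies

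$$e\ge0,\qquad\int e\le\eta+\varepsilon.$$

Write $\phi(u)=\min(u,1-u)$. Checking the three values of $h$ gives

$$\phi(F')=F'=\tfrac12-e\ \text{ on }\Omega_1,\qquad
\phi(F')\le e\ \text{ off }\Omega_1.\tag{4}$$

*Step 3 (rounding).* Compare $W$ with any subset of $\Omega_1$ of measure $2\Delta$. Since $\phi$ is 1-Lipschitz, the optimality of $W$ and (4) give

$$\int_W\phi(F')\ge\Delta-\int_{\Omega_1}e-2\varepsilon.$$

Subtract the contribution of $W\setminus\Omega_1$ using (4) again:

$$\int_{W\cap\Omega_1}F'\ge\Delta-\int e-2\varepsilon\ge\Delta-\eta-3\varepsilon.$$

On $\Omega_1$, the set $G_\omega'$ lies within one cluster, so $\frac1N|\sum_{i\in G_\omega}y_i|\ge F'-(F-F')$. For equal clusters, the output $G_\omega$ has error $\frac12-\frac1N|\sum_{i\in G_\omega}y_i|$. Averaged over $W$, the error is at most

$$\frac12-\frac{\Delta-\eta-4\varepsilon}{2\Delta}=\frac{\eta+4\varepsilon}{2\Delta}.$$

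This proves the bound for the level rule, and (F2) gives its running time. The error never exceeds $1/2$, so letting $\delta\to0$ proves the minimax upper bound.

*Step 4 (lower bound).* Let $\lceil\Delta V\rceil$ views equal the label and let the others be constant. Reveal these laws, and draw a uniformly random balanced labeling. Hide the informative views of the first

$$n_0=\min\bigl\{N,\lfloor\eta NV/\lceil\Delta V\rceil\rfloor\bigr\}$$

samples. Given the observations, their labels are uniformly arranged with a known sum $S$, and $\mathbb E|S|=O(\sqrt N)$. Their inner product with any fixed sign vector has conditional mean at most $|S|$ in absolute value and variance $O(N)$. Hence $\mathbb E|\langle\hat y,y\rangle|\le N-n_0+O(\sqrt N)$, and the risk is at least $n_0/(2N)-o(1)$. ∎

### A.6 Proof of Theorem 5.4

Put $t=V-s$ and $L=\log N$.

**(a)** If $V\le2s$, apply Theorem 5.2(a). If $V=2s+1$, use two blocks of $s$ views and one further view. Draw independent fair signs $y_i,b_i$. Both blocks equal $y_i$, and the further view equals $(y_i,b_i)$. Hide the second block when $b_i=1$ and the first block otherwise.

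The same observations arise from the labels $y_i'=y_ib_i$, with the first block equal to $y_i'$, the second equal to $-y_i'$, and the further view equal to $(y_i'b_i,b_i)$. Both models have disjoint supports. With probability $1-o(1)$, both labelings satisfy the size condition and $\operatorname{err}(y,y')=1/2-o(1)$. The triangle inequality proves (a).

**Uniform counting.** From now on $t\ge s+2$. Fix a cluster with $n$ samples, and let $\mathcal E$ be a finite family of events concerning one complete sample. By Chernoff bounds, with probability at least $1-N^{-3}$, every $E\in\mathcal E$ occurs for a number of samples satisfying

$$\tfrac12n\mathbb P(E)-C\log(N|\mathcal E|)\le\#E\le2n\mathbb P(E)+C\log(N|\mathcal E|).\tag{5}$$

We apply (5) to two kinds of family.

First, for a set $A$ of view–symbol pairs, let $Y_A$ count the views in which a sample's symbol belongs to $A$. This is a sum of independent Bernoulli variables, so its law is unimodal. Therefore

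$$\mathbb P(Y_A=s+1)\ge V^{-1}\min\{\mathbb P(Y_A\le s),\mathbb P(Y_A\ge s+2)\}.$$

There are $2^{VM}$ sets $A$. By (5), all of them satisfy

$$\min\bigl\{\#\{Y_A\le s\},\#\{Y_A\ge s+2\}\bigr\}\le C\bigl(\#\{Y_A=s+1\}+M+L\bigr).\tag{6}$$

Second, define a *$j$-box* to be a product set in which each side is the union of at most $j$ symbols and all symbols whose probability is at most some cutoff. The latter set may be empty or the whole alphabet. There are at most $(M+1)^{V(j+1)}$ such boxes, so their additive error in (5) is at most $CjL$.

We work on the event that these bounds hold for every cluster and every $1\le j\le N$. Its complement has probability $O(N^{-2})$.

**(b)** Choose a labeling $\hat y$ with all classes of size at least $\alpha N$, together with a coloring of the view–symbol pairs by $[K]$. Do so to minimize the number $Q$ of samples that show a symbol whose color differs from their label.

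For comparison, use the true labels and color each symbol by the cluster that gives it the greatest probability. A sample of cluster $a$ then has an expected number of at most $\|\mu_a\wedge\mu_b\|_1\le V(1-\Delta)$ symbols of color $b\ne a$. Thus $\mathbb EQ\le KV(1-\Delta)N$.

Let $A$ be the set of pairs with color $b$ in the minimizer. Apart from the $Q$ violating samples, those with $\hat y_i=b$ have $Y_A\ge t$, and all others have $Y_A\le s$. Writing $n_{ab}=\#\{i\in I_a:\hat y_i=b\}$, inequality (6) gives

$$\min(n_{ab},n_a-n_{ab})\le D:=C(Q+M+L)\qquad\text{for all }a,b.$$

If $KD<\alpha N$, every $a$ has exactly one $b$ with $n_{ab}>D$, and every $b$ occurs. This matching is a bijection, so $\operatorname{err}\le KD/N$. Otherwise $\operatorname{err}\le1\le KD/(\alpha N)$. Taking expectations proves the first claim.

Now let $\Delta=1$, so that every component lies within a cluster. Let $S$ be a union of components in one cluster, and let $A$ be the set of view–symbol pairs it shows. Samples in $S$ have $Y_A\ge t$. Samples outside $S$ show nothing in $A$, so they have $Y_A\le s$. By (6),

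$$\min(|S|,n-|S|)\le C(M+L).$$

We may assume the right side is below $\alpha N/3$, since otherwise the claimed bounds are trivial. If no component had more than $2n/3$ samples, some union would have between $n/3$ and $2n/3$, a contradiction. Each cluster therefore has a component containing all but $C(M+L)$ of its samples. These are the $K$ largest components, which proves the second claim.

**(c), upper bound.** Let $S$ be the complement of the largest component in a cluster, and put $k=|S|$. We may assume $k\ge C_1L$ for a large constant $C_1$, because $1/N\le(M/N)^\kappa$. Part (b) then gives $k\le CM$.

Let $A_v$ be the set of symbols shown by $S$ in view $v$, and let $p_v$ be its probability. Some set $T$ of $t$ views is shown by at least $2^{-V}k$ members of $S$.

For each $U\subset T$ of size $s+1$, only members of $S$ can have their symbols in $A_v$ for all $v\in U$. This event is a $k$-box, so (5) gives $\prod_{v\in U}p_v\le CkL/N$. Taking the geometric mean over $U$,

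$$\prod_{v\in T}p_v\le(CkL/N)^{t/(s+1)}.\tag{7}$$

Next put $j=\lfloor c_1k/L\rfloor$ with $c_1$ small. Choosing $C_1\ge1/c_1$ ensures $j\ge1$. For $v\in T$, enlarge $A_v$ by adding every symbol of probability at most $p_v/j$. The enlarged set has probability at most $p_v(1+M/j)$. Fewer than $j$ of its symbols lie above the cutoff, so the enlarged sets define a $j$-box. This box contains at least $2^{-V}k$ samples, and (5) gives

$$2^{-V}k\le2n(1+M/j)^t\prod_{v\in T}p_v+CjL.$$

For small $c_1$, the last term is at most half of the left side. Using (7) and $1+M/j\le CML/k$, we obtain

$$\frac kN\le L^C\Bigl(\frac Mk\Bigr)^t\Bigl(\frac kN\Bigr)^{t/(s+1)}.$$

This rearranges to $(k/N)^{t/\kappa}\le L^C(M/N)^t$, which proves the upper bound.

**(c), lower bound.** Put $m=\lfloor M/2\rfloor-1$. Define $\rho$ by $\rho^t=c_0(m/N)^\kappa$ with $c_0$ small, and let $k=N\rho^t$. By hypothesis, $k$ exceeds a large constant. Since $\kappa>1$,

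$$\frac km\le c_0,\qquad
\frac Nk\Bigl(\frac{k\rho}m\Bigr)^{s+1}=c_0^{(s+1)/\kappa}.\tag{8}$$

*Data.* Draw a uniformly random balanced labeling. In each of the first $t$ views, each cluster has $m$ private *rare* symbols of probability $\rho/m$ and one private common symbol. In the last $s$ views, each cluster has a single private symbol. Rename the symbols in each view by an independent uniform permutation.

*Mask.* Call a sample a *candidate* if its first $t$ symbols are all rare, and let $A$ be the set of rare symbols held by candidates. A candidate is *special* if it shares no rare symbol with another candidate, or with a noncandidate that has more than $s$ symbols in $A$.

Special samples hide their last $s$ views. Every other sample hides precisely the rare symbols that it shares with special samples. By the definition of special, nobody hides more than $s$ views.

*Many samples are special.* A given candidate shares a rare symbol with another candidate with probability at most $tk/m$. Next condition on the candidates and their symbols, and let $k'$ be their number. A noncandidate shares a rare symbol with the given candidate and has $s$ further symbols in $A$ with probability at most $C(\rho/m)(k'\rho/m)^s$.

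Given one candidate, $k'$ is one plus a binomial variable of mean at most $k$, so $\mathbb E(k')^s\le Ck^s$. A union bound and (8) show that, for small $c_0$, a candidate fails to be special with probability at most $1/100$. Each cluster has a binomial number of candidates with mean $k/2$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ both clusters contain at least $k/4$ special samples.

*Their labels are hidden.* Take two special samples. Exchange their labels and their rows before renaming. In each of the first $t$ views, also exchange the names of their two symbols. This involution preserves the probability law. It preserves the observations too, because no other sample shows those symbols.

Consequently, given the observations, the special set and all other labels, the special labels are uniformly arranged. Such an arrangement can be generated by choosing $r=\lceil k/4\rceil$ disjoint pairs with opposite labels and orienting each pair by an independent fair coin.

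A pair on which $\hat y$ is constant contributes one mistake under either global sign. If $r'$ pairs remain, they contribute $r'-|S_{r'}|$ mistakes under the better global sign, where $S_{r'}$ is a sum of $r'$ fair signs. The expected number of mistakes is therefore at least $r-\sqrt r$. The risk is at least $ck/N\ge c'(M/N)^\kappa$. ∎

## B Limitations and Future Work

All results assume conditionally independent views and encoders fixed independently of the sample. The rate bounds in Theorems 5.1(b) and 5.2(c) differ by a factor $\Delta$, and we prove that PaCo attains the rate only for $N\le MV$. Theorem 5.3 concerns expected error for two equal clusters, and the exact curve for other cluster sizes or larger $K$ is open. For $\Delta<1$, the estimator in Theorem 5.4(b) uses exhaustive search. Program (1) has polynomial size but is large, and we report no experiments. Reaching the threshold in near-linear time, with polynomial dependence on $1/\gamma$, remains open.
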